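# A short proof of the error bound for the Tensor Graphical Lasso (TeraLasso)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Greenewald, Zhou and Hero, which bounds the Frobenius error of the TeraLasso estimator of a sparse Kronecker sum precision matrix. In suitable orthonormal coordinates the penalty is a weighted $\ell_1$ norm, and one union bound controls all of the noise. The optimality condition and an identity for the difference of two inverses then give a linear inequality for the error. The proof needs no Taylor expansion, no localization near the true parameter and no separate analysis of the diagonal. It covers subgaussian tensors of every order, and it gives a slightly stronger bound under a weaker sample size condition.

## 1. Introduction

Data indexed by several axes, such as space, time and subject, often have many more variables than replicates. Their precision matrix can then be estimated only under structural assumptions. Greenewald, Zhou and Hero (2019), cited below as GZH, assume that it is a Kronecker sum of sparse factors. Their main theorem shows that penalized likelihood can be accurate in this model even with a single replicate. The purpose of this paper is to prove that theorem by a more direct argument.

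### 1.1 The Kronecker sum model and the TeraLasso

Fix dimensions $\mathbf p=[d_1,\dots,d_K]$, and set
$$p=\prod_{k=1}^K d_k\ge2,\qquad m_k=p/d_k,\qquad m=\min_k m_k .$$
For a $d_k\times d_k$ matrix $A$, let $A^{[k]}=I_{d_1}\otimes\dots\otimes A\otimes\dots\otimes I_{d_K}$, with $A$ in position $k$. The Kronecker sum is
$$\Psi_1\oplus\dots\oplus\Psi_K=\sum_{k=1}^K\Psi_k^{[k]} .$$
Given a sample covariance $\hat S$, the TeraLasso estimator $\hat\Omega$ minimizes
$$Q(\Omega)=-\log|\Omega|+\langle\hat S,\Omega\rangle+\sum_{k=1}^K m_k\rho_k\sum_{i\ne j}\big|[\Psi_k]_{ij}\big| \tag{1}$$
over symmetric positive definite matrices $\Omega=\Psi_1\oplus\dots\oplus\Psi_K$.

The main contribution is a new proof of the Frobenius bound for $\hat\Omega$, Theorem 1 of GZH. Its only non-elementary input is the Hanson–Wright inequality, which the original proof also uses. The factorwise and spectral bounds, Theorem 2 of GZH, follow in a few lines. Their separate results on nonconvex penalties and on optimization are not considered here.

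### 1.2 Relevant prior work

Kalaitzis et al. (2013) introduced the model for $K=2$. The analysis in GZH follows the method of Rothman et al. (2008) and Zhou et al. (2010) for the graphical Lasso (GLasso). One expands the log determinant, shows that $Q$ is larger on a small sphere about the truth than at its centre, and concludes by convexity. Shi and Mishne (2024) take this route for Cartesian product Laplacians. The GLasso proofs of Janková and van de Geer (2018) and Rigollet and Hütter (2023) also rest on local curvature bounds.

Zhou and Greenewald (2024) sharpened the TeraLasso rate by removing a logarithm from the contribution of the diagonal. As I recall their argument, it adds a covering bound to the expansion and localization above; I have not rechecked this description against their text. The idea behind Proposition 3 below is theirs.

The closest precedents for the present argument test the optimality condition against the estimation error. Jalali et al. (2017) bound a Bregman-type error of regularized likelihood estimators in this way, including sparse precision matrix estimators. Sun et al. (2017) obtain Frobenius bounds from the optimality condition after localizing to an intermediate point. The cancellation of inactive coordinates is standard for the Lasso (see Negahban et al., 2012). Lemma 4 is essentially the spectral norm lemma of GZH, and it is reproved here.

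Table 1 shows which steps of the original proof are removed.

| Step | Proof in GZH | Present proof |
|---|---|---|
| Concentration | Rearrangement operators; events for $K$ Gram matrices and for the trace | One bound for each basis matrix |
| Noise and penalty | Separate lemmas for the penalty, the off-diagonal and the diagonal | One sum over coordinates |
| Curvature | Definiteness along a segment; integral Taylor remainder; eigenvalue bound for the Hessian | Identity (2) |
| Localization | Positivity on a sphere, extended by convexity | None |
| Norm comparison | Orthogonal decomposition | The same |

*Table 1. The steps of the two proofs.*

### 1.3 Rationale for the proposed proof

Let $\Omega_0$ be the true precision matrix and let $\Delta=\hat\Omega-\Omega_0$. Since $\Omega_0^{-1}-\hat\Omega^{-1}=\Omega_0^{-1}\Delta\hat\Omega^{-1}$,
$$\langle\Omega_0^{-1}-\hat\Omega^{-1},\Delta\rangle=\operatorname{tr}\big(\Omega_0^{-1}\Delta\hat\Omega^{-1}\Delta\big)=\big\|\Omega_0^{-1/2}\Delta\hat\Omega^{-1/2}\big\|_F^2 . \tag{2}$$
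This classical formula for the symmetrized Stein loss holds however large $\Delta$ is. The optimality condition bounds its left side by a multiple of $\|\Delta\|_F$. Its right side is at least $\|\Delta\|_F^2/(\|\Omega_0\|_2\|\hat\Omega\|_2)$.

Localization normally serves to control the unknown quantity $\|\hat\Omega\|_2$, which a uniform bound on the Hessian brings in squared. Here it appears only to the first power. The resulting inequality is therefore linear in $\|\Delta\|_F$ and can be solved directly.

**Outline.** Section 2 fixes notation and Section 3 puts the objective in coordinates. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2. Notation and Preliminaries

Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The symbols $\|A\|_F$, $\|A\|_2$ and $|A|$ denote the Frobenius norm, operator norm and determinant, and $\phi_{\min},\phi_{\max}$ denote extreme eigenvalues. The diagonal and off-diagonal parts of $A$ are the matrices $\operatorname{diag}(A)$ and $\operatorname{offd}(A)$. The inequality $\|UAV\|_F\le\|U\|_2\|A\|_F\|V\|_2$ is used without comment.

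Let $\mathcal K_{\mathbf p}$ be the linear space of Kronecker sums of symmetric factors, and put
$$\gamma^2=\sum_{k=1}^K\frac1{m_k}.$$

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013, Theorem 1.1). There is an absolute constant $c_0>0$ with the following property. If $\mathbf v$ has independent centred entries with $\|v_j\|_{\psi_2}\le L$, then for every fixed square matrix $M\neq0$ and every $u\ge0$,
$$\mathbb P\big(|\mathbf v^TM\mathbf v-\mathbb E\,\mathbf v^TM\mathbf v|>u\big)\le2\exp\left[-c_0\min\left\{\frac{u^2}{L^4\|M\|_F^2},\frac{u}{L^2\|M\|_2}\right\}\right]. \tag{3}$$

## 3. Models and Methods

For each $k$ and $1\le i<j\le d_k$, define
$$B_{kij}=(2m_k)^{-1/2}\,(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)^{[k]} .$$
These matrices have unit Frobenius norm, zero diagonal and pairwise disjoint supports. Every $\Omega=\Psi_1\oplus\dots\oplus\Psi_K\in\mathcal K_{\mathbf p}$ satisfies
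$$\operatorname{offd}(\Omega)=\sum_k\sum_{i<j}\sqrt{2m_k}\,[\Psi_k]_{ij}B_{kij},\qquad \operatorname{diag}(\Omega)=\operatorname{diag}(\Psi_1)\oplus\dots\oplus\operatorname{diag}(\Psi_K). \tag{4}$$
The diagonal matrices in $\mathcal K_{\mathbf p}$ thus form a space of dimension at most $\sum_kd_k$. Adjoin any orthonormal basis of this space to the $B_{kij}$. The result is an orthonormal basis $\{B_a\}$ of $\mathcal K_{\mathbf p}$, with at most $p^2$ elements.

For any $p\times p$ matrix $M$, write $M_a=\langle B_a,M\rangle$. By (4),
$$Q(\Omega)=-\log|\Omega|+\langle\hat S,\Omega\rangle+\sum_aw_a|\Omega_a|, \tag{5}$$
where $w_{kij}=\sqrt{2m_k}\,\rho_k$, and $w_a=0$ when $B_a$ is diagonal.

## 4. High Dimensional Consistency of the TeraLasso

The sampling model is that of GZH. The vectorized tensors are $\mathbf x_i=\Sigma_0^{1/2}\mathbf v_i$ for $i=1,\dots,n$. All entries of the $\mathbf v_i$ are independent, with mean zero, variance one and $\psi_2$ norm at most a constant $L\ge1$. The sample covariance is $\hat S=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$, and
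$$\Omega_0=\Sigma_0^{-1}=\Psi_{0,1}\oplus\dots\oplus\Psi_{0,K}.$$
Let $\kappa=\|\Sigma_0\|_2\|\Omega_0\|_2$ be the condition number.

Fix any $c>0$ and $b\ge1$, and put
$$C_0=L^2\max\Big\{1,\frac{c+2}{c_0}\Big\},\qquad C=6bC_0,\qquad \lambda=C_0\|\Sigma_0\|_2\sqrt{\frac{\log p}{n}} .$$
The penalty parameters may be any numbers satisfying
$$\lambda\le\sqrt{2m_k}\,\rho_k\le b\lambda,\qquad k=1,\dots,K. \tag{6}$$

The assumptions of GZH are as follows.

**(A1)** Each $\Psi_{0,k}$ has at most $s_k$ nonzero off-diagonal entries. Put $s=\sum_km_ks_k$.

**(A2)** $0<\underline k_\Omega\le\phi_{\min}(\Omega_0)\le\phi_{\max}(\Omega_0)\le\overline k_\Omega<\infty$.

**(A3)** $nm^2\ge C^2\kappa^4(s+p)(K+1)^2\log p$.

### 4.1 Error bounds for the $\ell_1$ penalty

Let $r=\sum_k(d_k+s_k)$. Since $mr\le\sum_km_k(d_k+s_k)=Kp+s$,
$$r\le\frac{K(s+p)}m,\qquad\text{and also}\qquad\gamma^2\le\frac Km . \tag{7}$$
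As $\kappa\ge1$, assumption (A3) implies the following condition, which is all the proof needs.

**(A3′)** $n\ge C^2\kappa^2\gamma^2r\log p$.

**Theorem 1 (Frobenius error bound).** *Assume (A1), (A2), (6), and either (A3) or (A3′). With probability at least $1-2\exp(-c\log p)$, the objective (1) has a unique minimizer $\hat\Omega$, and*
$$\|\hat\Omega-\Omega_0\|_F\le\frac{C\|\Sigma_0\|_2}{\phi_{\min}^2(\Sigma_0)}\sqrt{\frac{r\log p}{n}}\le\frac{C\|\Sigma_0\|_2}{\phi_{\min}^2(\Sigma_0)}\sqrt{(K+1)(s+p)\frac{\log p}{n\min_km_k}} .$$

**Theorem 2 (Factorwise and spectral error bounds).** *Let $C'=C\|\Sigma_0\|_2/\phi_{\min}^2(\Sigma_0)$. Under the conditions of Theorem 1, and on the same event,*
$$\frac{\|\operatorname{diag}(\hat\Omega-\Omega_0)\|_2^2}{(K+1)\max_kd_k}+\sum_{k=1}^K\frac{\|\operatorname{offd}(\hat\Psi_k-\Psi_{0,k})\|_F^2}{d_k}\le C'^2(K+1)\Big(1+\sum_{k=1}^K\frac{s_k}{d_k}\Big)\frac{\log p}{nm}$$
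*and*
$$\|\hat\Omega-\Omega_0\|_2\le C'(K+1)\sqrt{\frac p{m^2}\Big(1+\sum_{k=1}^K\frac{s_k}{d_k}\Big)\frac{\log p}n}.$$

Both theorems are proved in Appendix C.

**Comparison to the original statement.** The last bound in Theorem 1 is that of GZH, and $C$ does not depend on $K$, $n$, $s$ or $\mathbf p$. Their failure probability has an extra factor $K+1$. Their sample size condition has $\kappa^4$ where (A3′) has $\kappa^2$.

**Choice of penalty.** GZH prescribe $\rho_k\asymp\underline k_\Omega^{-1}\sqrt{\log p/(nm_k)}$. Their proof takes $\rho_k$ to be a sufficiently large multiple of $\|\Sigma_0\|_2\sqrt{\log p/(nm_k)}$, with final constants depending on that multiple. This is condition (6). If $\underline k_\Omega$ is smaller than $\phi_{\min}(\Omega_0)=1/\|\Sigma_0\|_2$, the ratio, which is at most $\overline k_\Omega/\underline k_\Omega$, is absorbed into $b$.

### 4.2 Removing the logarithm from the diagonal term

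The same argument gives a refinement of the kind found by Zhou and Greenewald (2024). It is not needed for Theorems 1 and 2.

**Proposition 3.** *Let $r_*=\sum_k(d_k+s_k\log p)$. Assume (A1), (A2), (6) and $n\ge C^2\kappa^2\gamma^2r_*$. With probability at least $1-4\exp(-c\log p)$, the objective (1) has a unique minimizer, and $\|\hat\Omega-\Omega_0\|_F\le C'\sqrt{r_*/n}$.*

## 5. Conclusion

The TeraLasso error bound follows from the optimality condition, identity (2) and one union bound. The Kronecker sum structure enters in two places. It supplies an orthonormal basis in which the penalty is a weighted $\ell_1$ norm, and it gives the inequality $\|A\|_2\le\gamma\|A\|_F$. The proof applies equally to any linear model for the precision matrix with these two properties.

## Appendix A. Appendix outline

Appendix B compares two norms on $\mathcal K_{\mathbf p}$. Appendix C proves a deterministic error bound and deduces the results of Section 4. Appendix D proves the concentration lemma used there. Appendix E checks that the minimizer exists and is unique. Throughout, $W=\hat S-\Sigma_0$.

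## Appendix B. Spectral norm bound on $\mathcal K_{\mathbf p}$

**Lemma 4.** *Every $A\in\mathcal K_{\mathbf p}$ satisfies $\|A\|_2\le\gamma\|A\|_F$.*

*Proof.* Write $A=A_1\oplus\dots\oplus A_K$. After moving multiples of the identity into $A_1$, we may assume that $\operatorname{tr}A_k=0$ for $k\ge2$. Then for $k\ne l$,
$$\langle A_k^{[k]},A_l^{[l]}\rangle=\frac{p}{d_kd_l}\operatorname{tr}(A_k)\operatorname{tr}(A_l)=0 .$$
Hence $\|A\|_F^2=\sum_km_k\|A_k\|_F^2$. The triangle and Cauchy–Schwarz inequalities give $\|A\|_2\le\sum_k\|A_k\|_F\le\gamma\|A\|_F$. $\square$

## Appendix C. Proofs of the error bounds

Let $T$ consist of the indices of the diagonal basis matrices, together with the indices $(k,i,j)$ for which $[\Psi_{0,k}]_{ij}\ne0$. Then $(\Omega_0)_a=0$ for $a\notin T$, and
$$\operatorname{card}(T)\le\sum_k(d_k+s_k/2)\le r .$$
Define
$$\eta=\Big(\sum_{a\in T}(|W_a|+w_a)^2\Big)^{1/2}.$$

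**Lemma 5 (Deterministic bound).** *Suppose that*
$$|W_a|\le w_a\ \text{ for all }a\notin T,\qquad\text{and}\qquad\gamma\eta\|\Omega_0\|_2\le\tfrac12 . \tag{8}$$
*Then any minimizer $\hat\Omega$ of $Q$ satisfies $\|\hat\Omega-\Omega_0\|_F\le2\eta\|\Omega_0\|_2^2$.*

*Proof.* Let $\Delta=\hat\Omega-\Omega_0$, and assume $\Delta\ne0$. The positive definite matrices form an open subset of $\mathcal K_{\mathbf p}$. Optimality of (5) in the direction $B_a$ therefore gives
$$(\hat S-\hat\Omega^{-1})_a+w_az_a=0,\qquad\text{where }|z_a|\le1\text{ and }z_a\hat\Omega_a=|\hat\Omega_a| .$$
Since $\Delta=\sum_a\Delta_aB_a$ and $\hat S=\Omega_0^{-1}+W$, it follows that
$$\langle\Omega_0^{-1}-\hat\Omega^{-1},\Delta\rangle=\sum_a(-W_a-w_az_a)\Delta_a .$$
For $a\notin T$ we have $\Delta_a=\hat\Omega_a$, so the summand equals $-W_a\Delta_a-w_a|\Delta_a|\le0$. The summands with $a\in T$ add up to at most $\eta\|\Delta\|_F$, by Cauchy–Schwarz. Identity (2) now yields
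$$\|\Delta\|_F^2\le\|\Omega_0\|_2\|\hat\Omega\|_2\,\big\|\Omega_0^{-1/2}\Delta\hat\Omega^{-1/2}\big\|_F^2\le\|\Omega_0\|_2\|\hat\Omega\|_2\,\eta\|\Delta\|_F .$$
Lemma 4 gives $\|\hat\Omega\|_2\le\|\Omega_0\|_2+\gamma\|\Delta\|_F$. Dividing by $\|\Delta\|_F$ and using (8),
$$\|\Delta\|_F\le\eta\|\Omega_0\|_2^2+\tfrac12\|\Delta\|_F .\qquad\square$$

The next lemma is the Hanson–Wright inequality in the form needed here. It is verified in Appendix D.

**Lemma 6 (Subgaussian concentration).** *Fix $B\in\mathcal K_{\mathbf p}$ with $\|B\|_F=1$, and let $0<t\le n/\gamma^2$. Then*
$$\mathbb P\Big(|\langle B,W\rangle|>C_0\|\Sigma_0\|_2\sqrt{t/n}\Big)\le2e^{-(c+2)t}.$$

### C.1 Proof of Theorem 1

By (A3′), $\log p\le n/\gamma^2$. Apply Lemma 6 with $t=\log p$ to each of the at most $p^2$ basis matrices. The event
$$\mathcal A=\Big\{\max_a|W_a|\le\lambda\Big\}$$
then has probability at least $1-2p^{-c}$.

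On $\mathcal A$, condition (6) gives $|W_a|\le w_a$ for all $a\notin T$, and
$$\eta\le(1+b)\lambda\sqrt r\le\frac C2\|\Sigma_0\|_2\sqrt{\frac{r\log p}n}.$$
By (A3′), $\gamma\eta\|\Omega_0\|_2\le\frac12$, so (8) holds. Under (8) there is a unique minimizer (Appendix E). Since $\|\Omega_0\|_2=1/\phi_{\min}(\Sigma_0)$, Lemma 5 gives the first inequality of the theorem. The second follows from (7). $\square$

### C.2 Proof of Theorem 2

Let $\Delta=\hat\Omega-\Omega_0$. By (4), $\operatorname{diag}(\Delta)\in\mathcal K_{\mathbf p}$. Since $\gamma^2\le K\max_kd_k/p$, Lemma 4 and (4) give
$$\frac{\|\operatorname{diag}(\Delta)\|_2^2}{(K+1)\max_kd_k}\le\frac{\|\operatorname{diag}(\Delta)\|_F^2}p,\qquad\sum_k\frac{\|\operatorname{offd}(\hat\Psi_k-\Psi_{0,k})\|_F^2}{d_k}=\frac{\|\operatorname{offd}(\Delta)\|_F^2}p .$$
The left side of the first claim is therefore at most $\|\Delta\|_F^2/p$. Lemma 4 and (7) also give $\|\Delta\|_2\le\sqrt{K/m}\,\|\Delta\|_F$. Both claims now follow from Theorem 1, because $s+p=p(1+\sum_ks_k/d_k)$. $\square$

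### C.3 Proof of Proposition 3

Only the estimate of $\eta$ changes. Since $r_*\ge\sum_kd_k\ge\log p$, we still have $\mathbb P(\mathcal A)\ge1-2p^{-c}$. Since $\log p>\frac12$, we have $\operatorname{card}(T)\le r_*$.

Let $\mathcal N$ be a maximal $\frac12$-separated subset of the unit sphere of $\operatorname{span}\{B_a:a\in T\}$. Comparing volumes gives $\operatorname{card}(\mathcal N)\le5^{\operatorname{card}(T)}\le e^{2r_*}$. Every point of the sphere lies within $\frac12$ of $\mathcal N$, so
$$\Big(\sum_{a\in T}W_a^2\Big)^{1/2}\le2\max_{B\in\mathcal N}|\langle B,W\rangle| .$$
By Lemma 6 with $t=r_*$, the right side is at most $2C_0\|\Sigma_0\|_2\sqrt{r_*/n}$, except with probability at most $2e^{-cr_*}\le2p^{-c}$. Moreover,
$$\sum_{a\in T}w_a^2\le b^2\lambda^2\sum_ks_k\le b^2C_0^2\|\Sigma_0\|_2^2\,\frac{r_*}n .$$
Hence, with probability at least $1-4p^{-c}$, the event $\mathcal A$ occurs and $\eta\le\frac C2\|\Sigma_0\|_2\sqrt{r_*/n}$. Then (8) holds, and Lemma 5 and Appendix E apply. $\square$

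## Appendix D. Proof of Lemma 6: Subgaussian Concentration

Stack $\mathbf v_1,\dots,\mathbf v_n$ into one vector $\mathbf v$, and let $M=n^{-1}I_n\otimes(\Sigma_0^{1/2}B\Sigma_0^{1/2})$. Then $\langle B,W\rangle=\mathbf v^TM\mathbf v-\mathbb E\,\mathbf v^TM\mathbf v$. Since $\|B\|_F=1$, and $\|B\|_2\le\gamma$ by Lemma 4,
$$\|M\|_F\le\frac{\|\Sigma_0\|_2}{\sqrt n},\qquad\|M\|_2\le\frac{\gamma\|\Sigma_0\|_2}n\le\frac{\|\Sigma_0\|_2}{\sqrt{nt}} .$$
For $u=C_0\|\Sigma_0\|_2\sqrt{t/n}$, the minimum in (3) is thus at least $t\min\{C_0^2/L^4,\,C_0/L^2\}\ge(c+2)t/c_0$. $\square$

## Appendix E. Existence and uniqueness of the minimizer

Assume (8), and let $\Omega\in\mathcal K_{\mathbf p}$ be positive definite. Splitting the coordinates into $T$ and its complement gives
$$\langle W,\Omega\rangle+\sum_aw_a|\Omega_a|\ge-\eta\|\Omega\|_F .$$
By Lemma 4, $\|\Omega\|_F^2\le\|\Omega\|_2\operatorname{tr}\Omega\le\gamma\|\Omega\|_F\operatorname{tr}\Omega$, so $\|\Omega\|_F\le\gamma\operatorname{tr}\Omega$. Also $\langle\Sigma_0,\Omega\rangle\ge\operatorname{tr}\Omega/\|\Omega_0\|_2$. Combining these facts with (8),
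$$Q(\Omega)\ge-\log|\Omega|+\frac{\operatorname{tr}\Omega}{2\|\Omega_0\|_2}.$$
On any sublevel set of $Q$, the eigenvalues of $\Omega$ therefore stay in a compact subinterval of $(0,\infty)$. By continuity the sublevel sets are compact, so $Q$ attains its minimum. The minimizer is unique because $-\log|\Omega|$ is strictly convex and the other terms of (5) are convex. $\square$
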